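# Time Complexity Analysis of Canonical Genetic Algorithms on Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are proved for the optimization time of the canonical genetic algorithm (CGA) with proportional selection, population size $n$, string length $l$ and mutation probability of order $1/l$. They apply to every objective function that changes by a factor $1+O(1/l)$ when one bit is flipped and whose optimum is unique or satisfies a rigidity condition. If $n\le l^{2-\varepsilon}$, the uniformly initialized CGA needs $\exp(\Omega(l/\sqrt n))$ evaluations with every *blind* crossover operator, i.e., one that assembles children position by position without reading the parents. With uniform crossover it needs $\exp(\Omega(l^{1/9}))$ evaluations for every population size.

For $n\le l^{2-\varepsilon}$ the optimum is also absent with overwhelming probability after a short transient, whatever the initialization. Here the exponent 2 is sharp. At a polylogarithmically smaller mutation probability, which the lower bounds also cover, a specially designed periodic blind operator with $n=\lceil l^2\ln^4 l\rceil$ reaches the optimum of one such function from distance $l/10$ and retains it. Consequences for the schema theorem are discussed.

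**Keywords:** canonical genetic algorithm, time complexity, crossover, change of measure, schema theorem

## 1 Introduction

The canonical genetic algorithm (CGA) of Holland [1] is commonly applied to problems of the form

$$\max\{f(x)\mid x\in\mathbb B^l\},\qquad \mathbb B=\{0,1\},\quad f>0 . \tag{1}$$

Rudolph [2] showed that it fails to converge to the optimal value $f^*$ for every initialization, crossover operator and nonconstant objective function, and that recording the best string restores convergence. He closed by asking how long it takes to find the optimum. His argument does not exclude that the optimum is found quickly and is present nearly all of the time.

The known answers are far less general than the question. For the algorithm without crossover, Neumann, Oliveto and Witt [3] proved inefficiency on OneMax for polynomial $n$, and on all functions with a unique optimum for $n\le\frac14\ln l$. The negative drift method for populations [4], which is formulated for mutation and selection only, gives exponential bounds for OneMax with any $n$ [5] and for linear functions with large polynomial $n$ [6]. With crossover, Cerf [7] studied when the current best fitness is lost. The strongest published lower bound on the optimization time appears to be that of Oliveto and Witt [8]. It has the form $2^{l^c}$ and concerns OneMax, uniform crossover and $n\le l^{1/4-\varepsilon}$.

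This paper treats all *regular* functions, i.e., those with relative one-bit changes $O(1/l)$ and a rigid set of optima. Examples are $l+\text{OneMax}$ and $l$ plus the cut size of any graph of bounded degree without isolated vertices. For mutation probabilities of order $1/l$ and uniform initialization, the following hold with overwhelming probability.

- For $n\le l^{2-\varepsilon}$ and every blind crossover operator, including one-point crossover, every regular function requires $\exp(\Omega(l/\sqrt n))$ evaluations (Theorem 4).
- For $n\le l^{1-\varepsilon}$, every blind operator and every counting function of bounded degree, no string exceeds the mean value of a random string by a constant factor during $\exp(\Omega(l/(n\ln l)))$ generations (Theorem 5).
- For uniform crossover with constant positive crossover probability and every $n$, every regular function requires $\exp(\Omega(l^{1/9}))$ evaluations (Theorem 6).

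Theorem 4 also says that, from any initialization, the optimum is unlikely to be present after a short transient. Theorem 7 shows by an artificial blind operator, at mutation probability $1/(l\ln^3 l)$, that this statement fails for $n=l^{2+o(1)}$.

The main tool is a change of measure. Hledík, Barton and Tkačik [9] bounded the information that selection accumulates, relative to neutral evolution, in terms of population size times fitness variance. The reference process used here keeps selection at full strength and only hides recent mutations from it. No knowledge of the diversity of the population is then required, and this is why the crossover operator drops out.

Section 2 describes the algorithm, and section 3 introduces the function classes and two tail bounds. Section 4 contains the main results, which are related to the schema theorem in section 5.

## 2 Canonical Genetic Algorithms

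Generation $t$ is an $n$–tuple $X_t=(x_{t,1},\dots,x_{t,n})$ of strings in $\mathbb B^l$. After its evaluation, the next generation is produced in three steps.

1. *Selection.* A mating pool is filled by $2n$ independent draws from the distribution
$$\pi_t(j)=\frac{f(x_{t,j})}{\sum_{k=1}^n f(x_{t,k})} . \tag{2}$$
2. *Crossover.* From the pool, $n$ children are assembled.
3. *Mutation.* Each bit of each child is flipped independently with probability $p_m$.

**Definition 1**
A crossover operator is *blind* if bit $i$ of child $j$ is bit $i$ of pool member $J_t(j,i)$, plus $F_t(j,i)$ modulo 2. The arrays $(J_t,F_t)_{t\ge0}$ may have any joint distribution, but are drawn before the run and independently of all other randomness. $\square$

With $F_t=0$ this covers one-point, $k$–point, uniform and multi-parent mask crossover. It allows any crossover probability $p_c\in[0,1]$ and one or two children per pair. The pool of size $n$ in [2] is obtained by ignoring half of the draws. Operators that read the parents, such as majority voting or repair, are not blind.

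The initialization is *uniform* if all bits of $X_0$ are independent and fair. Let $Z_t$ be the best fitness in $X_t$, and let $T$ be the number of evaluations up to the first optimal string. Thus $T$ is the optimization time of the CGA that records its best string. Upper bounds on $P\{Z_t=f^*\}$ remain valid for the population after selection.

It is assumed throughout that

$$\frac1{l\ln^3 l}\le p_m\le\frac12,\qquad \chi:=\min\{1,l\,p_m\},\qquad p:=\chi/l .$$

If $p_m>p$, mutation is the composition of two independent mutations, one of which has probability $p$. The other can be absorbed into $F_t$. Statements about all blind operators therefore need only be proved for $p_m=p$. After $\tau$ rounds of such mutation a bit has changed with probability

$$q(\tau)=\tfrac12\bigl(1-(1-2p)^\tau\bigr),\qquad\text{where}\quad \tfrac12p\tau\le q(\tau)\le p\tau\quad\text{if } p\tau\le\tfrac12 . \tag{3}$$

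Generation $t$ is called *$\tau$–admissible* if $t\ge\tau$ or if the initialization is uniform. A *$\tau$–window* is a run $X_0,\dots,X_t$ with $t\le\tau$, where $X_0$ arises from a fixed population by flipping each bit independently with probability $q(\tau-t)$.

The law of a $\tau$–admissible generation is a mixture of laws of last generations of $\tau$–windows. If $t\ge\tau$, condition on the run up to generation $t-\tau$. Otherwise write $X_0$ as a uniform population with its bits flipped with probability $q(\tau-t)$, and condition on that population.

## 3 Objective Functions and Tail Bounds

Let $H$ be the Hamming distance. For a set $B$ of positions and $A\subseteq\mathbb B^B$ put

$$N_q(A)=\max_{y\in\mathbb B^B}P\{y\oplus\xi\in A\},$$

where the bits of $\xi$ are independent and equal to 1 with probability $q$. A population *meets* $A$ if one of its strings, restricted to $B$, lies in $A$.

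**Definition 2**

(a) A function $f>0$ is *$s$–smooth*, where $s\ge1/l$, if $|\ln f(x)-\ln f(y)|\le s\,H(x,y)$ for all $x,y$.

(b) A set $A\subseteq\mathbb B^l$ is *$\gamma$–rigid*, where $0<\gamma\le\frac12$, if its projection $A_B$ to any $B$ with $|B|\ge(1-\gamma)l$ satisfies $N_q(A_B)\le e^{-\gamma ql}$ for all $q\le\gamma$.

(c) A function is *regular* with parameters $\sigma,\gamma$ if it is $(\sigma/l)$–smooth and its set of maximizers is $\gamma$–rigid.

(d) A sum $g=g_1+\dots+g_m$ of terms with values in $[0,1]$ is a *counting function of degree $\Delta$* if each term involves between 1 and $\Delta$ positions, each position is involved in at most $\Delta$ terms, and the mean $\bar g$ over $\mathbb B^l$ is at least $l/\Delta$. $\square$

Asymptotic statements refer to $l\to\infty$ with $\sigma,\gamma,\Delta$ and $\varepsilon>0$ fixed. A single string is $\frac12$–rigid, since $N_q(A_B)=(1-q)^{|B|}$. Hence every $(\sigma/l)$–smooth function with a unique optimum is regular. Exponentially many optima are possible as well:

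**Lemma 1**
Let $g$ be a counting function of degree $\Delta$. Suppose that every maximizer has at least $\beta l>0$ *sensitive* positions, i.e., positions whose flip strictly lowers $g$. Then $l+g$ is regular with $\sigma=\Delta$ and $\gamma=\beta\,2^{-r}/(8r^2)$, where $r=\Delta^2$.

**Proof:**
A flip changes $g$ by at most $\Delta$, which gives smoothness. Let $A$ be the set of maximizers, and fix $B$, $q$ and $y\in\mathbb B^B$. If $y$ has distance more than $3\gamma l$ from $A_B$, the exponential Markov inequality gives

$$P\{y\oplus\xi\in A_B\}\le e^{(e-1)ql-3\gamma l}\le e^{-\gamma l}.$$

Otherwise some $x\in A$ agrees with $y$ outside a set of at most $4\gamma l$ positions, which includes the complement of $B$. The neighborhood of a position consists of the position itself and all those sharing a term with it, and has size at most $r$. At least $\beta l-4\gamma rl\ge\beta l/2$ sensitive positions of $x$ have neighborhoods that avoid the exceptional set. Among them, at least $\beta l/(2r^2)$ with disjoint neighborhoods can be chosen greedily.

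If $\xi$ flips a chosen position and nothing else in its neighborhood, then every completion of $y\oplus\xi$ is improved by undoing that flip. These events are independent, and each has probability at least $q2^{-r}$. None of them occurs with probability at most $e^{-\gamma ql}$. $\square$

For example, let $g$ be the cut size of a simple graph with $m$ edges, degrees between 1 and $\Delta$, and $\Delta\ge4$. The graph has a matching with $k\ge l/(4\Delta)$ edges. A random cut that separates all matched pairs has mean size $(m+k)/2$. At a maximum cut, the losses caused by the $l$ single flips therefore sum to at least $2k$. Each loss lies in $[0,\Delta]$, so Lemma 1 applies with $\beta=1/(2\Delta^2)$.

Two classical inequalities are needed. The first contains Hoeffding's inequality.

**Theorem 1** ([10])
Let $Y$ be a function of $k$ independent random variables that changes by at most $c$ when one of them is changed. Then $P\{|Y-\mathrm EY|\ge v\}\le2\exp(-2v^2/(kc^2))$ for $v\ge0$. $\square$

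**Theorem 2** ([11])
Let $Y$ be the final value of a martingale that starts at 0, has increments bounded by 1 in absolute value, and has conditional variances summing to at most $V$. Then $P\{|Y|\ge v\}\le2\exp(-v^2/(2V+2v/3))$ for $v\ge0$. For $v\le V$ this is at most $2\exp(-3v^2/(8V))$. $\square$

## 4 Time Complexity Analysis of Genetic Algorithms

The first result identifies a time span during which selection can hardly filter new mutations.

**Theorem 3**
Let $f$ be $s$–smooth, let the crossover operator be blind, and let $A\subseteq\mathbb B^B$. Suppose that the integer $\tau\ge1$ and the number $V>0$ satisfy

$$V\ge|B|\,q(\tau),\qquad sV\le\tfrac18,\qquad n\tau s^2V\le\tfrac1{256} . \tag{4}$$

Then every $\tau$–admissible generation satisfies

$$P\{X_t\text{ meets }A\}\le2\Bigl(n\,N_{q(\tau)}(A)+2n\tau\,e^{-3V/8}\Bigr)^{1/2} . \tag{5}$$

**Proof:**
It suffices to consider a $\tau$–window $X_0,\dots,X_t$. Condition on the crossover arrays and on all flips at positions outside $B$. The flips at positions in $B$, including the initial ones, are called *hidden*. The run is now determined by the hidden flips and the selection draws.

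*The reference process.* Let $y_{u,j}$ be the string that results in place of $x_{u,j}$ if the same draws are used and all hidden flips are suppressed. It depends only on the draws before generation $u$. Put $q_u=q(\tau-t+u)$. Let $\varphi_u(y)$ be the mean of $\ln f$ after each position of $y$ in $B$ has been flipped independently with probability $q_u$.

Define a measure $Q$ under which the hidden flips have their usual law, but the draws of generation $u$ are made from

$$\rho_u(j)=e^{\varphi_u(y_{u,j})}\Big/\sum_k e^{\varphi_u(y_{u,k})} .$$

Under $Q$ the whole sequence of draws is independent of the hidden flips. Given the draws, bit $i\in B$ of $x_{u,j}\oplus y_{u,j}$ is the sum modulo 2 of one hidden flip at position $i$ from each of the generations $0,\dots,u$. For fixed $u,j$ these bits are therefore independent, and each equals 1 with probability $q_u$. In particular,

$$Q\{X_t\text{ meets }A\}\le n\,N_{q(\tau)}(A). \tag{6}$$

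Put $D_{u,j}=\ln f(x_{u,j})-\varphi_u(y_{u,j})$. Given the draws, reveal the bits of $x_{u,j}\oplus y_{u,j}$ one at a time. The conditional expectations of $D_{u,j}/s$ form a martingale that starts at 0. Its increments are bounded by 1 and have conditional variances at most $q_u\le q(\tau)$. Theorem 2 gives

$$Q\{|D_{u,j}|\ge sv\mid\text{draws}\}\le2e^{-3v^2/(8V)}\qquad(0\le v\le V). \tag{7}$$

Hence $Y_{u,j}=\min\{|D_{u,j}|/s,\,V\}^2/V$ satisfies

$$\mathrm E_Q[e^{Y_{u,j}/8}\mid\text{draws}]\le1+\int_0^\infty\tfrac18e^{v/8}\cdot2e^{-3v/8}\,dv=2 . \tag{8}$$

*The likelihood ratio.* Let $\mathcal F_u$ be generated by the hidden flips up to generation $u$ and the draws before it. Let $\zeta$ be the first $u<t$ with $\max_j|D_{u,j}|>sV$, and let $\zeta=t$ if there is none. On $\mathcal F_\zeta$ the density of $P$ with respect to $Q$ is $\Lambda=\prod_{u<\zeta}L_u$, where $L_u$ is the product of $\pi_u/\rho_u$ over the $2n$ draws of generation $u$. By (2),

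$$\pi_u(j)/\rho_u(j)=e^{D_{u,j}}\Big/\sum_k\rho_u(k)e^{D_{u,k}} .$$

Let $\bar D_u=\sum_j\rho_u(j)D_{u,j}$. For $u<\zeta$, condition (4) gives $4|D_{u,j}-\bar D_u|\le1$. Jensen's inequality for the denominator and the bound $e^v\le1+v+v^2$ on $[-1,1]$ yield

$$m_u:=\mathrm E_Q[L_u^4\mid\mathcal F_u]\le\Bigl(\sum_j\rho_u(j)e^{4(D_{u,j}-\bar D_u)}\Bigr)^{2n}\le\exp\Bigl(32\,ns^2V\sum_j\rho_u(j)Y_{u,j}\Bigr).$$

For $t\ge1$, condition (4) and convexity now give

$$\prod_{u<\zeta}m_u\le\sum_{u<t}\sum_j\frac{\rho_u(j)}t\,e^{Y_{u,j}/8} .$$

The weights are determined by the draws and sum to 1. By (8), $\mathrm E_Q\prod_{u<\zeta}m_u\le2$, which is trivial for $t=0$. The stopped martingale $\prod_{u<\zeta}L_u^4/m_u$ has mean 1. The Cauchy–Schwarz inequality therefore gives $\mathrm E_Q\Lambda^2\le\sqrt2$.

The event $\mathcal E=\{\zeta<t\}\cup\{X_t\text{ meets }A\}$ belongs to $\mathcal F_\zeta$. Thus $P(\mathcal E)=\mathrm E_Q[\Lambda 1_{\mathcal E}]\le2^{1/4}Q(\mathcal E)^{1/2}$. Bounding $Q(\mathcal E)$ by (6) and by (7) with $v=V$ proves (5). $\square$

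Hiding all positions yields a quantitative form of the nonconvergence theorem of [2].

**Theorem 4**
Let the crossover operator be blind.

(a) Let $f$ be $s$–smooth, let $A$ be $\gamma$–rigid, and suppose that $\tau=\lfloor\gamma/(16s\sqrt{n\chi})\rfloor\ge1$. Then every $\tau$–admissible generation satisfies

$$P\{X_t\text{ meets }A\}\le4\sqrt{n\tau}\;e^{-\gamma\chi\tau/4} .$$

(b) Let $f$ be regular and $n\le l^{2-\varepsilon}$. There is $c=c(\sigma,\gamma)>0$ such that for large $l$, every initialization and all $t\ge l/\sqrt{n\chi}$,

$$P\{Z_t=f^*\}\le e^{-cl\sqrt{\chi/n}} .$$

Under uniform initialization, $P\{T\le e^{cl\sqrt{\chi/n}}\}\le e^{-cl\sqrt{\chi/n}}$.

**Proof:**
(a) Let $B$ contain all positions and put $V=\chi\tau$. Then $p\tau\le sV\le\gamma/16$ and $n\tau s^2V\le\gamma^2/256$, so (4) holds. Rigidity and (3) give $N_{q(\tau)}(A)\le e^{-\gamma V/2}$. Since $\gamma/2\le3/8$, the claim follows from (5).

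(b) Apply (a) to the set of maximizers with $s=\sigma/l$. Then $\tau\le l/\sqrt{n\chi}$ and $\chi\tau=\Theta(l\sqrt{\chi/n})$. This is at least $l^{\varepsilon/2-o(1)}$ and absorbs the polynomial prefactor. Under uniform initialization every generation is admissible, and a union bound over the generations gives the last claim for small $c$. $\square$

Hiding few positions for a long time shows that sublinear populations do not even approximate the optimum. No additive offset is needed here.

**Theorem 5**
Let the CGA maximize a counting function $g$ of degree $\Delta$, with uniform initialization, a blind crossover operator and $n\le l^{1-\varepsilon}$. Fix $\theta\in(0,\frac12]$ and put $\kappa=\chi l/(n\ln l)$. There is a constant $c>0$ such that for large $l$, with probability at least $1-e^{-c\kappa}$, all strings of the first $e^{c\kappa}$ generations satisfy $|g(x)-\bar g|\le\theta\bar g$.

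**Proof:**
Until the asserted inequality first fails, the run coincides with a run on $f=\max\{g,\bar g/2\}$. So consider the latter. The function $f$ is $s$–smooth with $s=2\Delta^2/l$. Put

$$\tau=\lceil p^{-1}\ln l\rceil,\qquad V=1/(256\,n\tau s^2)=\Theta(\kappa). \tag{9}$$

Then (4) holds whenever $|B|\le V$. Moreover $(1-2p)^\tau\le l^{-2}$, so with $U$ denoting the uniform distribution,

$$N_{q(\tau)}(A)\le(1+l^{-2})^l\,U(A)\le2\,U(A). \tag{10}$$

Independently of the run, sample $k=\lfloor V/\Delta\rfloor$ terms of $g$ uniformly with replacement. Let $\hat g$ be $m/k$ times their sum, let $B$ be the set of their positions, and let $A=\{|\hat g-\bar g|>\theta\bar g/2\}$. Since $m\le\Delta l\le\Delta^2\bar g$, Theorem 1 gives for each fixed $x$

$$P\{|\hat g(x)-g(x)|>\theta\bar g/4\}\le e^{-\Omega(\kappa)} . \tag{11}$$

It also gives $U\{|g-\bar g|>\theta\bar g/4\}\le e^{-\Omega(l)}$. Therefore $\mathrm E\,U(A)\le e^{-\Omega(\kappa)}$. Average (5) over the sample, using (10), Jensen's inequality and $\kappa\ge l^{\varepsilon-o(1)}$. This shows that $X_t$ meets $A$ with probability $e^{-\Omega(\kappa)}$.

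If $X_t$ contains a string with $|g(x)-\bar g|>\theta\bar g$, then by (11) it meets $A$ with conditional probability at least $\frac12$. So this event has probability $e^{-\Omega(\kappa)}$ as well. A union bound over the generations completes the proof. $\square$

For larger populations the likelihood ratio of all draws can no longer be controlled. If selection is nearly uniform, however, only the draws along the ancestry of one string need to be compared. The next lemma is a counterpart with crossover to the negative drift theorem of [4], under a two-sided hypothesis. Its separation of neutral and selective draws is in the spirit of the ancestral selection graph [12].

**Lemma 2**
Replace (2) by distributions $\pi_t$ that depend arbitrarily on the past and satisfy $|n\pi_t(j)-1|\le\delta$ for all $t,j$, where $\delta>0$. Let the crossover operator be blind and let $A$ be $\gamma$–rigid. If $1\le\tau\le\gamma/(6\delta)$ and $q:=q(\tau)\le\gamma$, then every $\tau$–admissible generation satisfies

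$$P\{X_t\text{ meets }A\}\le2n\,e^{-\gamma ql/2} .$$

**Proof:**
Consider a $\tau$–window, fix the crossover arrays, and fix an index $j$. Realize each draw as follows. With probability $1-\delta$ it is uniform. With probability $\delta$ it is *marked* and has the distribution $(\pi_u-(1-\delta)/n)/\delta$.

Trace the bits of $x_{t,j}$ backwards, starting with all positions *active*. If each active position has been assigned to an individual of generation $u+1$, the array $J_u$ sends it to a draw of generation $u$. A draw that receives active positions is *heavy* if it receives at least $1/q$ of them, and *light* otherwise.

- For a heavy draw, record its outcome.
- For an unmarked light draw, record its outcome and the absence of a mark.
- For a marked light draw, record only the mark and deactivate its positions.

The positions that remain active pass to the recorded individuals. Call the complete record the *trace*. It contains at most $\tau ql$ heavy draws. Let $B$ be the set of positions that are active at the end, and let $R=l-|B|$.

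The occurrence of a given trace is a condition on a fixed list of draws. On this event, the restriction of $x_{t,j}$ to $B$ is a fixed string modified by a fixed list of flips, one per position and generation. Prescribe the values of these flips too, and multiply conditional probabilities in forward time. The flips contribute their usual probabilities. A light draw contributes $\delta$ or $(1-\delta)/n$, and a heavy draw at most $(1+\delta)/n$. With $P_0$ denoting the law for $\pi_u\equiv1/n$, summation gives

$$P\{x_{t,j}\in A\}\le e^{\delta\tau ql}\,P_0\{x_{t,j}|_B\in A_B\}. \tag{12}$$

Under $P_0$ all draws and flips are independent, so the trace can be revealed backwards. A light draw that receives $a$ positions contributes to the mean of $e^{qR}$ the factor

$$1+\delta(e^{qa}-1)\le e^{(e-1)\delta qa}.$$

In each generation the numbers $a$ sum to at most $l$. Hence $P_0\{R>\gamma l\}\le e^{((e-1)\delta\tau-\gamma)ql}$.

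Given a trace with $R\le\gamma l$, rigidity bounds the $P_0$–probability of $x_{t,j}|_B\in A_B$ by $e^{-\gamma ql}$. So (12) is at most $2e^{(e\delta\tau-\gamma)ql}\le2e^{-\gamma ql/2}$. Summing over $j$ proves the claim. $\square$

It will be shown that uniform crossover keeps selection nearly uniform. For this purpose a population is regarded as an $n\times l$ matrix. The following lemma uses Maurey's sampling argument [13].

**Lemma 3**
Let $\Phi:[0,1]^l\to\mathbb R$ be multilinear with $|\Phi(z)-\Phi(z')|\le(\sigma/l)\|z-z'\|_1$. Let $X$ be an $n\times l$ matrix of independent bits with mean $\bar X$, and let $\max\{1,\ln n\}\le K\le l$. With probability at least $1-2e^{-5K}$, all probability row vectors $a$ simultaneously satisfy

$$|\Phi(aX)-\Phi(a\bar X)|\le\eta:=4\sigma(K/l)^{1/4} .$$

**Proof:**
Put $r=\lceil\sqrt{l/K}\,\rceil$. For fixed $a$ the coordinates of $aX$ are independent, so $\mathrm E\,\Phi(aX)=\Phi(a\bar X)$. By Theorem 1, a deviation larger than $\sigma\sqrt{3rK/l}$ has probability at most $2e^{-6rK}$. At most $n^r\le e^{rK}$ vectors are averages of $r$ unit vectors. With the stated probability none of them has such a deviation.

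Now let $a$ be arbitrary, and let $a'$ be the average of $r$ unit vectors sampled independently according to $a$. Each coordinate of $(a'-a)X$ and of $(a'-a)\bar X$ has mean absolute value at most $1/(2\sqrt r)$. For some choice of $a'$ the two $\ell_1$–norms therefore sum to at most $l/\sqrt r$. The deviation at $a$ is thus at most $\sigma\sqrt{3rK/l}+\sigma/\sqrt r\le\eta$. $\square$

Under *uniform crossover*, child $j$ has the pool members $2j-1$ and $2j$ as parents. With probability $p_c$ it takes each bit from a parent chosen by an independent fair coin. Otherwise it copies the first parent.

**Theorem 6**
Let $f$ be regular, let the initialization be uniform, and use uniform crossover with a constant $p_c\in(0,1]$. There is $c=c(\sigma,\gamma,p_c)>0$ such that for large $l$ and every population size $n$,

$$P\{T\le e^K\}\le e^{-K},\qquad K=c\,\chi^{4/9}\,l^{1/9} .$$

**Proof:**
Let $A$ be the set of maximizers. If $n>e^K$, the first $e^K$ evaluated strings are uniform. Each is optimal with probability at most $N_\gamma(A)\le e^{-\gamma^2l}$, and the claim follows. So let $n\le e^K$, and let $l$ be so large that $l\le e^K$. With $\eta$ from Lemma 3, put

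$$k=\lceil28K/p_c\rceil,\qquad\delta=6k\eta=\Theta(K^{5/4}l^{-1/4})=o(1).$$

Call a population *balanced* if (2) satisfies $|n\pi_t(j)-1|\le\delta$ for all $j$. Consider the auxiliary algorithm that selects uniformly from unbalanced populations. It agrees with the CGA up to the first unbalanced generation, and it always satisfies the hypothesis of Lemma 2. It will be shown that for this algorithm and every $t$,

$$P\{X_t\text{ is unbalanced}\}\le(2k+1)e^{-5K} . \tag{13}$$

Let $W_u$ be the stochastic matrix whose row $j$ describes the parents of child $j$ in $X_u$. It gives weight $\frac12$ to each parent if crossover is applied, and weight 1 to the first parent otherwise. Let $\mu(z)=p_m+(1-2p_m)z$, applied to each coordinate. Given the past and $W_u$, the matrix $X_{u+1}$ has independent entries with mean $\mu(W_uX_u)$.

Let $\Phi_0$ be the multilinear extension of $\ln f$, and let $\Phi_r=\Phi_0\circ\mu^r$. Lemma 3 applies to each $\Phi_r$. For each $u<t$ it gives, with probability at least $1-2e^{-5K}$,

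$$|\Phi_{t-u-1}(aX_{u+1})-\Phi_{t-u}(aW_uX_u)|\le\eta\quad\text{for all }a . \tag{14}$$

In particular, $a$ may be row $j$ of $W_{t-1}\cdots W_{u+1}$, although this row depends on later generations.

If $t<k$, sum (14) over $0\le u<t$ and apply Lemma 3 once more to $X_0$. Every $\ln f(x_{t,j})$ is then within $k\eta$ of $\Phi_t(\frac12,\dots,\frac12)$.

If $t\ge k$, sum (14) over $t-k\le u<t$. Then $\ln f(x_{t,j})$ is within $k\eta$ of the value of $\Phi_k$ at row $j$ of $G_t$, where $G_{t-k}=X_{t-k}$ and $G_{u+1}=W_uG_u$. Let $v_u\le l$ be the mean squared Euclidean distance of the rows of $G_u$ from their average. A selected row has variance at most $(1+\delta)v_u$, and averaging two independent rows halves the variance. Thus

$$\mathrm E[v_{u+1}\mid\text{past}]\le(1-p_c/2)(1+\delta)\,v_u\le e^{-p_c/4}v_u .$$

It follows that $P\{nv_t>1\}\le nl\,e^{-7K}\le e^{-5K}$. If $nv_t\le1$, any two rows of $G_t$ have $\ell_1$–distance at most $2\sqrt l$, so their $\Phi_k$–values differ by at most $2\sigma/\sqrt l\le\eta$.

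In both cases $\ln f$ varies by at most $3k\eta=\delta/2$ on $X_t$. This implies balance and proves (13).

Finally, apply Lemma 2 with $\tau=\lfloor\gamma/(6\delta)\rfloor$. Here $p\tau=o(1)$ and $q(\tau)l\ge\chi\tau/2=\Theta(c^{-9/4}K)$, with implied constants independent of $c$. For small $c$, each generation of the auxiliary algorithm therefore meets $A$ with probability at most $2ne^{-5K}$. Summing this bound and (13) over $e^K$ generations gives less than $e^{-K}$. $\square$

One might expect that the restriction on $n$ in Theorem 4 can be removed for every blind operator. This is false. A single bit shifts frequencies by about $1/l$, which exceeds the sampling noise $1/\sqrt n$ once $n\gg l^2$, and recombination can amplify such a shift.

**Theorem 7**
Let $l$ be even, $p_m=1/(l\ln^3l)$ and $n=\lceil l^2\ln^4l\rceil$. There are a regular function with maximizers $0^l$ and $1^l$ and a blind operator, periodic in time, with the following property. If $X_0$ consists of copies of one string with at most $l/10$ zeros, then

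$$P\{Z_t=f^*\text{ for all }t\text{ with }l\ln^7l\le t\le l^2\}=1-o(1).$$

By Theorem 4(b), with the same $f$, $p_m$ and starting string but $n\le l^{2-\varepsilon}$, every blind operator misses the optimum in all of these generations with probability $1-o(1)$.

**Proof:**
*Construction.* Write $\lambda=\ln l$, so that $\chi=\lambda^{-3}$. Split each string into halves $h=1,2$. Let $d_h$ be the number of minority bits in half $h$, and let $d=d_1+d_2$. Let $\psi_h$ be the number of ones minus the number of zeros in half $h$, multiplied by $4/l$ and clipped to $[-1,1]$. Put

$$f=(1+\psi_1\psi_2/2)\,e^{-d/l} .$$

This function is $(9/l)$–smooth. Its maximizers $0^l,1^l$ form a $\frac14$–rigid set, because $N_q(A_B)=(1-q)^{|B|}+q^{|B|}\le(1-q)^{|B|-1}$. Note that $\psi_h=\pm1$ if $d_h\le l/8$.

The operator has period $M=\lceil C\lambda\rceil$, with $C$ a large constant. In the first step of a period, let $z$ be the first pool member. Each half of child $j$ is, independently with probability $\frac12+\frac1{4l}$, the complement of that half of $z$. Otherwise it is copied from pool member $n+j$. In the other steps, child $j$ takes its first half from pool member $2j-1$ and its second half from pool member $2j$.

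It will be shown by induction that at the start of each period all halves descend from one *incumbent* $y$, which has equal majorities in both halves and $d(y)\le l/10$. The complement of $z$ is the *challenger*. It becomes the next incumbent if $d(z)\le d(y)$, and otherwise $y$ remains. Several exceptional events will be excluded along the way. Each has probability $O(l^{-5})$ per generation as long as none has occurred before, so their total probability up to generation $l^2$ is $o(1)$.

*Types and loads.* A half has *type* $a_h=1$ if it descends from the challenger, and $a_h=-1$ otherwise. Its *load* is its distance from the corresponding half of the challenger or the incumbent, respectively.

A mutation flips more than $\lambda$ bits with probability at most $\chi^\lambda$. Condition on this never happening up to generation $l^2$, which preserves the independence of different mutations. Regard it as exceptional if an incumbent survives more than $\lambda$ periods; this is justified below. All loads are then $O(\lambda^3)$, and

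$$f(x)=\text{const}\cdot(1+a_1a_2/2)\,e^{a_1\beta_1+a_2\beta_2}\,\bigl(1+O(\text{load}(x)/l)\bigr), \tag{15}$$

where $\beta_h=(d_h(y)-d_h(z))/(2l)=O(\lambda^3/l)$.

Given the preceding generation and $z$, the children are independent and identically distributed. The two types of a child are independent. Given its own type, the load of a half is independent of the other type. Let $\alpha_h$ be the conditional mean of $a_h$. In the first generation of a period, $\alpha_1=\alpha_2=1/(2l)$.

By Theorem 1, apart from exceptions, the frequencies of the four type pairs are within $\lambda/\sqrt n\le1/(l\lambda)$ of their means. The corresponding load-weighted frequencies are within $O(\lambda^2/l)$ of theirs. By (15), the next generation has

$$\alpha_1'=\frac{\tilde\alpha_1+\tilde\alpha_2/2}{1+\tilde\alpha_1\tilde\alpha_2/2}+O\Bigl(\frac{\mathrm E[\text{load}]+1/\lambda}{l}\Bigr),\qquad\tilde\alpha_h=\frac{\alpha_h+\tanh\beta_h}{1+\alpha_h\tanh\beta_h}, \tag{16}$$

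and symmetrically for $\alpha_2'$.

Suppose that a type has probability at least $\frac13$ in half $h$. By (15) and the stated independence, the mean load conditional on that type grows in one step by at most $\chi+O(\lambda^6/l)\le2\chi$. So it is $O(\chi\lambda M)=O(1/\lambda)$ for every type whose probability has always been at least $\frac13$. The three phases below show that this includes the winner of each period.

*Phase 1.* As long as $|\alpha_1|,|\alpha_2|\le l^{-1/2}$, both types have mean load $O(1/\lambda)$, and (16) becomes

$$\alpha_1'=(\alpha_1+\beta_1)+\tfrac12(\alpha_2+\beta_2)+O(1/(l\lambda)).$$

The difference $\alpha_1-\alpha_2$ is halved up to an error $O(\lambda^3/l)$, so it stays $O(\lambda^3/l)$. The quantity $b=\alpha_1+\alpha_2+3(\beta_1+\beta_2)$ obeys $b'=\frac32b+O(1/(l\lambda))$. It starts at

$$b=\frac1l\Bigl(1+\frac32\bigl(d(y)-d(z)\bigr)\Bigr).$$

This is at least $1/l$ if $d(z)\le d(y)$, and at most $-1/(2l)$ otherwise. So $b$ keeps its sign and grows geometrically. After $O(\lambda)$ steps the phase ends, and both $\alpha_h$ have that sign and absolute value at least $\frac12l^{-1/2}$. By symmetry, let the sign be positive.

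*Phase 2.* The first fraction in (16) is increasing and Lipschitz in both arguments on $[-1,1]^2$. Thus $\alpha=\min\{\alpha_1,\alpha_2\}$ satisfies

$$\alpha'\ge\frac{3\alpha}{2+\alpha^2}-O(\lambda^3/l)\ge\min\{1.05\,\alpha,\;0.9\}.$$

After $O(\lambda)$ steps, $\alpha\ge0.9$ holds for the rest of the period.

*Phase 3.* Let $w$ be the expected number of halves of the losing type in a child. Normalize the constant in (15) to 1. Apart from exceptions, the total fitness of the children is at least $(1.4-o(1))n$. The fitness-weighted number of losing halves has mean at most $(0.55+o(1))nw$. Hence $\mathrm E[w']\le w/2$, if $w'$ is set to 0 after an exception. After $O(\lambda)$ further steps, a losing half is present with probability at most $l^{-5}$.

The constants in the three durations do not depend on $C$ when $l$ is large. For large $C$ the loser is therefore absent from the last two generations of the period. At the start of a period the mean load is $O(1/\lambda)$, so $z=y$ with probability $1-O(1/\lambda)$, and in that case the challenger wins. An incumbent thus survives more than $\lambda$ periods with probability $l^{-\omega(1)}$. This completes the induction.

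*Progress.* Let $y$ be the winner of a period, with $d(y)>0$. A child in the last generation equals $y$ before mutation with probability $1-o(1)$. Mutation then flips one minority bit and nothing else with probability $(1-o(1))\,p\,d(y)$. Since $np\ge l$, Theorem 2 shows that, apart from an exception, there are at least $np\,d(y)/2$ such children. All fitness values in this generation agree up to a factor $1+o(1)$. So the next challenger is a strict improvement with probability at least $p\,d(y)/3$.

The value $d(y)$ never increases. Its expectation, counted as 0 after an exception, therefore shrinks by a factor $1-p/3$ in each period after the first. It is $o(1)$ after $\lceil\lambda^2/p\rceil+1$ periods, which is $O(l\lambda^6)$ generations.

From then on the winner of every period is optimal. In each generation, a child has two halves of the winning type with zero load with probability at least $\frac19-o(1)$. Apart from an exception, every generation therefore contains an optimal string. $\square$

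## 5 Discussion of the Bounds with Respect to the Schema Theorem

A schema $S$ of order $o(S)$ is the set of strings with prescribed values at $o(S)$ positions. The schema theorem [1] bounds from below the expected number of its representatives after one generation. It is often read as saying that good schemata of low order spread and are combined into good schemata of high order. It was observed in [2] that this does not imply convergence. Theorem 3 supplies a bound in the opposite direction.

**Corollary 1**
Let $f$ be $(\sigma/l)$–smooth, let the crossover operator be blind, and let $n\le l^{1-\varepsilon}$. For every schema $S$ and all $t\ge\lceil p^{-1}\ln l\rceil$,

$$P\{X_t\text{ meets }S\}\le3\sqrt{n\,2^{-o(S)}}+e^{-\Omega(\chi l/(n\ln l))} .$$

Under uniform initialization this holds for all $t\ge0$.

**Proof:**
Choose $\tau$ and $V$ by (9) with $s=\sigma/l$. Let $B$ consist of $\min\{o(S),\lfloor V\rfloor\}$ of the prescribed positions, and let $A$ contain only the prescribed pattern. The claim follows from (5) and (10). $\square$

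A uniformly random population is unlikely to represent a given schema whose order is well above $\log_2n$. Under the hypotheses of Corollary 1 the same is true of the evolved population, whatever the utility or the defining length of the schema.

For $n\le l^{2-\varepsilon}$ a weaker statement remains. A schema of order at least $2\gamma l$ is $\gamma$–rigid. By Theorem 4(a), on a $(\sigma/l)$–smooth function it is represented in an admissible generation with probability only $\exp(-\Omega(l\sqrt{\chi/n}))$.

## 6 Conclusions

Recording the best string makes the CGA converge, but on regular functions and at the usual mutation probabilities it does not make the CGA efficient. From a uniform start the optimization time is at least stretched exponential for every blind crossover operator if $n\le l^{2-\varepsilon}$, and for uniform crossover at every population size. This holds for each regular function individually, however simple it is. Much smaller mutation probabilities or exponential fitness scaling lie outside these hypotheses, and both are known to give polynomial time on linear functions with moderate weights when crossover is absent [6].

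Theorem 7 shows that a bound valid for all blind operators and all initializations must stop at $n=l^{2+o(1)}$. Its operator is artificial: it depends on time and complements substrings, and it is analyzed from a start at distance at most $l/10$ from an optimum. It remains open whether one-point crossover with a superquadratic population can optimize any regular function in polynomial time at $p_m=1/l$. The exponents $l/\sqrt n$ and $l^{1/9}$ are not claimed to be optimal.

## References

[1] J.H. Holland, *Adaptation in Natural and Artificial Systems*, Ann Arbor: The University of Michigan Press, 1975.

[2] G. Rudolph, "Convergence analysis of canonical genetic algorithms", *IEEE Transactions on Neural Networks*, vol. 5, 1994, pp. 96–101.

[3] F. Neumann, P.S. Oliveto, and C. Witt, "Theoretical analysis of fitness-proportional selection: landscapes and efficiency", in *Proceedings of GECCO 2009*, ACM, 2009, pp. 835–842.

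[4] P.K. Lehre, "Negative drift in populations", in *Parallel Problem Solving from Nature XI*, Springer, 2010, pp. 244–253.

[5] B. Doerr, "Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift", arXiv:2005.00853, 2020.

[6] D.-C. Dang, A. Eremeev, and P.K. Lehre, "Runtime analysis of fitness-proportionate selection on linear functions", arXiv:1908.08686, 2019.

[7] R. Cerf, "The quasispecies regime for the simple genetic algorithm with roulette-wheel selection", arXiv:1506.09081, 2015.

[8] P.S. Oliveto and C. Witt, "Improved time complexity analysis of the Simple Genetic Algorithm", *Theoretical Computer Science*, vol. 605, 2015, pp. 21–41.

[9] M. Hledík, N.H. Barton, and G. Tkačik, "Accumulation and maintenance of information in evolution", *Proceedings of the National Academy of Sciences*, vol. 119, 2022, e2123152119.

[10] C. McDiarmid, "On the method of bounded differences", in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.

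[11] D.A. Freedman, "On tail probabilities for martingales", *Annals of Probability*, vol. 3, 1975, pp. 100–118.

[12] S.M. Krone and C. Neuhauser, "Ancestral processes with selection", *Theoretical Population Biology*, vol. 51, 1997, pp. 210–237.

[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey", *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, exposé 5.
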